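# Hiding Samples under Singular Noise via Sparsity: A Sharp Privacy Threshold for Exact Gram-Based Perturbation with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study objective perturbation for sparse regression when the noise covariance is proportional to the squared Gram matrix. This is the exact form of the pre-distortion proposed by Tanzawa and Sakata, who analyzed its diagonal version. With fewer samples $M$ than covariates $N$, the estimator exists at every noise level, but the noise laws under neighboring datasets are mutually singular. We ask whether such noise protects anything. For independent Gaussian covariates whose variances are i.i.d. with finite mean, and $M/N\to\alpha\in(0,1)$, we prove a sharp threshold in the fraction $\widehat\rho$ of selected variables. When $\widehat\rho$ stays a fixed distance below $\alpha$, the privacy loss of the entire estimate is bounded in probability, although the On-Average KL divergence is infinite. When more than $M$ variables are selected, the loss is infinite and a projection of the sample can be recovered up to scale. At every fixed noise level, the LASSO lies in the first phase with high probability. Any added ridge term leads to the second phase once the noise is strong enough. For $k$-sparse signals with $k\log N=o(M)$, $N\ge2M$ and scales bounded above and below, a suitably tuned LASSO has vanishing privacy loss and keeps its non-private error rate. These guarantees concern typical datasets and are not worst-case differential privacy.

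## I. Introduction

Objective perturbation protects individual samples by adding a random linear term to the training loss [1]. It suits sparse regression because the estimate remains sparse. In high dimensions, however, strong noise destabilizes the LASSO. An analysis based on Approximate Message Passing (AMP) locates the instability where the fraction $\widehat\rho$ of non-zero coefficients reaches the sampling ratio $\alpha$ [2], [3].

Tanzawa and Sakata [3] observed that the perturbation reaches the estimator through the inverse Gram matrix. They proposed to distort it in advance so that its effect is isotropic. Their analysis uses a component-wise version of this idea, in which only the diagonal of the Gram matrix is kept. The exact version has a property that the diagonal one lacks: its objective is bounded below at every noise level. It also has an apparent defect. When covariates outnumber samples, the noise lies in the row space of the private design, and that space moves whenever a sample is replaced.

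Existing privacy arguments do not cover this situation. Analyses of objective perturbation compare full-rank noise densities at two preimages of the output [1], [4], [5]. This includes work on the proportional regime [6] and on finitely many gradient steps [7]. Guarantees for noise shaped by the empirical covariance assume or enforce its invertibility [8], [9]. Stability-based methods use the fact that the support survives the replacement of a sample [10], [11], which is not expected when a linear number of variables is selected.

In the other direction, stationarity conditions are known to expose a sample when no noise is added [12]. A reconstruction transition in the privacy budget was recently established for output perturbation [13].

We determine when the exact Gram-based perturbation hides a sample. The boundary $\widehat\rho=\alpha$, which governs stability in [3], turns out to govern privacy here. To our knowledge, this is the first privacy guarantee for objective perturbation with mutually singular noise laws.

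### A. Our contribution

- We prove an explicit comparison inequality for two fixed neighboring datasets. It needs non-degeneracy only of principal submatrices of the noise covariance, of order somewhat larger than the selected support. It needs neither a ridge term nor a stable support.
- In the Gaussian model of [3] with $\alpha<1$, we show that the privacy loss is bounded in probability below $\widehat\rho=\alpha$ and infinite above it. Any variance distribution on $(0,\infty)$ with finite mean is allowed, including both examples in [3].
- In the same model, we show that the LASSO lies below the threshold with high probability, even though its On-Average KL divergence is infinite. With a ridge term, increasing the noise eventually exposes the sample.
- For sufficiently sparse signals and bounded scales, we show that the loss vanishes while the error keeps its non-private order.

## II. Randomization with Exact Gram-Based Perturbation

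For a dataset $\mathcal D=\{y,F\}$ with $F\in\mathbb R^{M\times N}$ and $M<N$, consider

$$
\widehat x=\mathop{\rm argmin}_x\Big\{\tfrac12\|y-Fx\|^2+\lambda\|x\|_1+\tfrac\gamma2\|x\|^2+\eta^\top x\Big\},\tag{1}
$$

where $\lambda>0$ and $\gamma\ge0$. This is the LASSO for $\gamma=0$ and the elastic net for $\gamma>0$. The *exact Gram-based perturbation* is

$$
\eta=-F^\top Fw,\qquad w\sim\mathcal N(0,\sigma^2I_N),\quad\sigma>0.\tag{2}
$$

Replacing $F^\top F$ by its expected diagonal gives the allocation of [3], up to normalization. Under (2), problem (1) is the unperturbed problem with response $Y=y+Fw$, so a minimizer always exists. We write $\mathbf r=Y-F\widehat x$, $S=\operatorname{supp}\widehat x$ and $\widehat\rho=|S|/N$.

### A. Data model and privacy criterion

Following [3], let $F_{\mu j}=\sqrt{v_j}\,A_{\mu j}$ with i.i.d. $A_{\mu j}\sim\mathcal N(0,1/N)$. The $v_j$ are i.i.d. and positive, with finite mean $\bar v$. The responses are $y=Fx^{(0)}+\xi$, where the $x^{(0)}_j$ are i.i.d. from $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,\sigma_\xi^2I_M)$ with $\sigma_\xi>0$. The variables $A,v,x^{(0)},\xi,w$ are independent.

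Since $F$ has a density, almost surely the LASSO solution is unique and satisfies $|S|\le M$ for every response [14].

The neighboring dataset $\mathcal D'$ replaces the first sample $(a,y_1)$ by a fresh sample $(a',y_1')$, drawn with the same $v$ and $x^{(0)}$. The subscript $-$ refers to the $M-1$ common samples and the subscript $+$ to all $M+1$ samples. We write $\tilde a$ for the first row of $A$, which is the standardized version of $a$.

Let $P$ and $P'$ be the laws of $\widehat x$ given $\mathcal D$ and $\mathcal D'$. The privacy loss is

$$
\mathrm{PL}=\log\frac{dP}{dP'}(\widehat x),\qquad\widehat x\sim P,
$$

with value $+\infty$ on the singular part of $P$. Its expectation over the data and the noise is the On-Average KL divergence, OnAveKL [15]. It concerns the joint law of all $N$ coefficients, and it bounds the power of an adversary who knows all other samples. Since $\mathbb P(\mathrm{PL}<-s)\le e^{-s}$, only its upper tail needs control.

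### B. Stability forces singular noise

**Proposition II.1.** *Let $1\le M<N$.*

*(a) Let $\gamma=0$, and let $\eta$ be any Gaussian vector given $\mathcal D$. If (1) has a minimizer almost surely, then the covariance of $\eta$ vanishes on $\ker F$.*

*(b) Under (2) and the model of Section II-A, $\mathrm{OnAveKL}=\infty$ for all $\lambda,\sigma>0$ and $\gamma\ge0$.*

The proof is in Appendix C. Part (a) shows that every unconditionally stable Gaussian perturbation of the LASSO is singular. Part (b) might suggest that (2) gives no protection. We will see that, for the LASSO, the divergence comes from events of vanishing probability.

## III. Privacy under a Fixed Design

### A. Compensating a sample behind the thresholds

Replacing a sample changes the gradient of the loss in all $N$ coordinates, and noise of rank $M$ cannot undo this change. However, the estimate does not respond to small gradient changes in coordinates that lie well below the threshold. It suffices to compensate the selected and nearly selected coordinates, which is possible when there are fewer than $M$ of them. The difficulty is that this set depends on the noise, so the compensation must vary regularly with it.

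We work in a slightly more general setting. Fix two neighboring datasets and a matrix $W\in\mathbb R^{N\times N}$. For $t\in[0,1]$, obtain $(F_t,y_t)$ from $(F_+,y_+)$ by multiplying the sample $(a,y_1)$ by $\sqrt t$ and the sample $(a',y_1')$ by $\sqrt{1-t}$. Put $G_t=F_t^\top F_t$.

For $Z\sim\mathcal N(0,I_N)$, let $\widehat x(t,Z)$ be a measurable choice of minimizer of

$$
\tfrac12\|y_t+F_t(WZ-x)\|^2+\sum_j\big(\lambda_j|x_j|+\tfrac12\gamma_jx_j^2\big),\qquad\lambda_j>0,\ \gamma_j\ge0,
$$

and let $P_t$ be its law. For $W=\sigma I$ and constant penalties, $P_1=P$ and $P_0=P'$.

Fix an integer $1\le K<N$ and define

$$
h=F_t^\top\big(y_t+F_t(WZ-\widehat x)\big),\qquad g_j=|h_j|-\lambda_j .
$$

Let $\tau$ be the $(K+1)$-th largest of the $g_j$. The residuals of the two exchanged samples are

$$
r=y_1+a^\top(WZ-\widehat x),\qquad r'=y_1'+a'^\top(WZ-\widehat x),
$$

and we put $\bar r=|r|+|r'|$.

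### B. A comparison inequality

**Theorem III.1.** *Let $\Lambda\ge\|W\|\|F_+\|$ and $\kappa,\Gamma,b>0$. Suppose that, for all $t\in[0,1]$ and all $K$-sparse unit vectors $z$,*

$$
\|W^\top G_tz\|\ge\kappa,\qquad\Lambda\|F_+z\|\le\Gamma,\qquad|a^\top z|,\,|a'^\top z|\le b.\tag{3}
$$

*For $\Delta,R>0$, put $\ell=b\Lambda/\kappa$ and*

$$
L=4Re^{2\ell}\,b\Big(\frac1\kappa+\frac{8\Gamma^3}{\kappa^3\Delta}\Big)+2\ell(1+\ell).
$$

*For a Borel set $B$, put $\beta=\sup_t\mathbb P\big(\widehat x(t,Z)\in B,\ \tau(t,Z)>-2\Delta\big)$. Then*

$$
P_1(B)\le15\Big(\frac{P_0(B)+\beta}{15}\Big)^{\exp(-L)}+\beta+\mathbb P\big(\bar r(1,Z)>R\big).\tag{4}
$$

*Moreover, if every vector in $B$ is $k$-sparse and $k<K$, then*

$$
\beta\le4^N(2\Delta/\kappa)^{K-k}.\tag{5}
$$

The proof is in Appendix A. The first condition in (3) says that the $K\times K$ principal submatrices of the noise covariance $G_tWW^\top G_t$ are at least $\kappa^2I$. The covariance itself may be singular.

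## IV. High-Dimensional Analysis

In Sections IV-A and IV-B, we use the mechanism (2) and the model of Section II-A. We let $M/N\to\alpha\in(0,1)$ with all other parameters fixed.

### A. A sharp threshold

**Theorem IV.1.** *For every $\zeta\in(0,\alpha)$ there are constants $c,C>0$, depending only on $\zeta$ and the fixed parameters, such that the following hold.*

*(a) For all $s\ge1$,*

$$
\limsup_{N\to\infty}\mathbb P\big(\mathrm{PL}>s,\ \widehat\rho\le\alpha-\zeta\big)\le Ce^{-c(\log s)^2}.\tag{6}
$$

*On the event $\widehat\rho\le\alpha-\zeta$, every unit vector $\widehat a$ computed from $(\widehat x,\mathcal D_-,v,x^{(0)})$ satisfies $|\widehat a^\top\tilde a|=O_{\mathbb P}(N^{-1/2})$.*

*(b) At every finite size, $\mathrm{PL}=\infty$ almost surely on the event $|S|>M$. On this event, $(\widehat x,\mathcal D_-,v)$ determines the projection of $\tilde a$ onto a known subspace of dimension $|S|-M+1$, up to a non-zero scalar. The resulting unit vector $\widehat a$ satisfies*

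$$
\mathbb P\big(|\widehat a^\top\tilde a|<c,\ \widehat\rho\ge\alpha+\zeta\big)\to0.
$$

The proof is in Appendix B. Since $\|\tilde a\|\to1$, the overlap in (a) has the order of a random guess. The attack in (b) is a single linear projection.

### B. LASSO versus elastic net

**Theorem IV.2.** *(a) If $\gamma=0$, then for all $\lambda,\sigma>0$ there is $\zeta>0$ such that $\mathbb P(\widehat\rho\le\alpha-\zeta)\to1$. Hence (6) holds without the restriction on $\widehat\rho$.*

*(b) Let $\gamma>0$. For fixed $\sigma$ and sufficiently large $\lambda$, we have $\mathbb P(\widehat\rho\le\alpha/2)\to1$. For fixed $\lambda$ and $0<\zeta<1-\alpha$,*

$$
\lim_{\sigma\to\infty}\liminf_{N\to\infty}\mathbb P(\widehat\rho\ge\alpha+\zeta)=1.
$$

The proof is in Appendix C. Sparsity bounds like (a) are known for well-conditioned covariances [16]; here the scales may be arbitrarily small or large.

Thus the privacy loss of the LASSO is tight, and each of its limit laws has finite moments of all orders. A ridge term, which ordinarily secures objective perturbation, makes an infinite loss typical once the noise is strong.

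For the LASSO, $P$ and $P'$ do not become indistinguishable if $\mathbb E\widehat\rho$ stays bounded away from zero. Indeed, the degrees-of-freedom formula [17] gives $\mathbb E[\xi_1a^\top\widehat x]=\sigma_\xi^2\,\mathbb E|S|/M$. This statistic is uniformly integrable, because $\mathbb E(a^\top\widehat x)^2\le\mathbb E\|Y\|^2/M$ is bounded. It is symmetric when $\widehat x$ is drawn from $P'$. Hence the mean total variation distance stays bounded away from zero.

### C. Vanishing loss for sparse signals

**Theorem IV.3.** *Keep the Gaussian design and observation noise. Let $v_j\in[v_-,v_+]\subset(0,\infty)$ be deterministic, and let $x^{(0)}$ be any $k$-sparse vector, $k\ge1$. Suppose that $N\ge2M$ and $k\log N=o(M)$. Take*

$$
\gamma=0,\qquad\sigma=\sigma_\xi,\qquad\lambda=C_0\sigma\sqrt{(M/N)\log N}.
$$

*For suitable $C_0,C$ depending only on $v_\pm$, with probability $1-o(1)$,*

$$
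\|\widehat x-x^{(0)}\|^2/N\le C\sigma_\xi^2\,k\log N/M .
$$

*For each $\delta\in[1/N,1/2]$, with probability at least $1-\delta-o(1)$ over $(\mathcal D,\mathcal D')$, every Borel set $B$ satisfies*

$$
P(B)\le e^\varepsilon\big(P'(B)+\delta\big),\qquad\varepsilon=C\sqrt{\frac{k\log N}{M}}\,\log^{3/2}(1/\delta).
$$

The proof is in Appendix D. The error has the usual order for the non-private LASSO. The theorem allows $M/N\to0$, so the noise may occupy a vanishing fraction of the directions.

## V. Conclusion and Discussion

The exact Gram-based perturbation always yields an estimator, and in the Gaussian model sparsity decides whether it protects a sample. Below $\widehat\rho=\alpha$, the thresholds conceal the singularity of the noise. Above it, the optimality conditions reveal part of the sample.

The location of the threshold is exact, but the constants in (6) are crude, and we have not identified the limit law of the privacy loss. That law would allow a quantitative comparison with the component-wise allocation of [3]. A worst-case guarantee would require modifying the mechanism, for example by privately testing conditions such as (3).

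## Appendix A: Proof of Theorem III.1

We construct a vector field in noise space along which the estimate stays constant as $t$ changes. Controlling such a field through exponential moments of its Gaussian divergence is an idea of Cruzeiro [18]. The following lemma is classical [19]. Write $\nabla^*u=Z^\top u-\operatorname{div}u$.

**Lemma A.1.** *If $u:\mathbb R^n\to\mathbb R^n$ is $\frac12$-Lipschitz and $Z$ is standard Gaussian, then*

$$
\mathbb E\big[\det(I-Du)\exp(Z^\top u-\|u\|^2/2)\big]=1.\tag{7}
$$

*If also $\|u\|\le\frac12$ and $\|Du\|_F\le\frac12$ almost everywhere, then $\mathbb Ee^{|\nabla^*u|}\le3$.*

*Proof.* Equation (7) is the change of variables for the bi-Lipschitz bijection $z\mapsto z-u(z)$. The power series of the logarithm gives $\log\det(I-Du)\ge-\operatorname{div}u-\|Du\|_F^2$. Hence $\mathbb Ee^{\nabla^*u}\le e^{3/8}$. The same holds for $-u$, and $2e^{3/8}<3$. ∎

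**Step 1: regularity.** The fitted vector $F_t\widehat x$ is unique. By monotonicity of the subdifferential of the penalty, the residual vector is a 1-Lipschitz function of the response. Hence $h_j$, $g_j$ and $\tau$ are $\Gamma$-Lipschitz in $Z$. They are jointly continuous in $(t,Z)$, since minimizers are locally bounded and their limit points are minimizers. Optimality gives $g_j\ge0$ when $\widehat x_j\ne0$, and $g_j\le0$ otherwise.

At a point of the open set $\{\tau<0\}$, the set $E=\{j:g_j\ge0\}$ has at most $K$ elements. Near this point, all minimizers are supported on $E$. By (3), the objective restricted to $E$ is $(\kappa/\Lambda)^2$-strongly convex. Thus $\widehat x$ is unique and locally Lipschitz on $\{\tau<0\}$. Strong convexity also bounds its rate of change in any direction $(\dot t,\dot Z)$:

$$
\|\dot{\widehat x}\|\le(\Lambda/\kappa)^2\,\big\|\big(\dot t\,(ra-r'a')+G_tW\dot Z\big)_E\big\|.\tag{8}
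$$

**Step 2: the compensating field.** Put

$$
\omega_j=\min\{1,(g_j-\tau)_+/\Delta\},\qquad\Omega=\operatorname{diag}(\omega),\qquad X=W^\top G_t.
$$

The set $T=\{j:\omega_j>0\}$ always has at most $K$ elements. Define

$$
Q=\Omega X^\top X\Omega+\kappa^2(I-\Omega^2),\qquad z=Q^{-1}\Omega a,\qquad U=X\Omega z.
$$

Define $U'$ in the same way from $a'$. By (3), $Q\succeq\kappa^2I$. Also $Q\succeq(X\Omega)^\top X\Omega$. Consequently

$$
\|X\Omega Q^{-1}\|\le1/\kappa,\qquad\|z\|\le b/\kappa^2,\qquad\|U\|\le b/\kappa.
$$

If $\tau\le-\Delta$, then $\omega_j=1$ on $E$, and the corresponding rows of $Qz=\Omega a$ give

$$
(G_tWU)_E=a_E,\qquad(G_tWU')_E=a'_E.\tag{9}
$$

We next bound the derivative in $Z$. Almost everywhere, $\|\nabla\omega_j\|\le2\Gamma/\Delta$, and $\nabla\omega_j=0$ for $j\notin T$. For a fixed vector $p$, the linear map $dZ\mapsto d\Omega\,p$ therefore has range in $\mathbb R^T$ and Frobenius norm at most $2\Gamma\|p_T\|/\Delta$.

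Let $H=X^\top X-\kappa^2I$, so that $Q=\Omega H\Omega+\kappa^2I$. By (3), $\|X_T\|\le\Gamma$, $\|H_{TT}\|\le\Gamma^2$ and $\kappa\le\Gamma$. Differentiation gives

$$
dU=X\,d\Omega\,z+X\Omega Q^{-1}\big[d\Omega\,(a-H\Omega z)-\Omega H\,d\Omega\,z\big],
$$

and hence

$$
\|DU\|_F\le\frac{2\Gamma}\Delta\Big(\frac{\Gamma b}{\kappa^2}+\frac b\kappa+\frac{2\Gamma^2b}{\kappa^3}\Big)\le\frac{8\Gamma^3b}{\kappa^3\Delta}.
$$

Put $L_0=2b\big(1/\kappa+8\Gamma^3/(\kappa^3\Delta)\big)$ and $V=\max\{|\nabla^*U|,|\nabla^*U'|\}$. Lemma A.1, applied to $U/L_0$ and $U'/L_0$, gives $\mathbb Ee^{V/L_0}\le6$. For $0\le f\le1$ with $m=\mathbb Ef$, Jensen's inequality under the density $f/m$ yields

$$
\mathbb E[fV]\le L_0\,m\log(6/m).\tag{10}
$$

**Step 3: motion along the field.** Let $u=r'U'-rU$, and let a dot now denote $\partial_t+u^\top\nabla$. On $\{\tau\le-\Delta\}$, equations (8) and (9) give $\dot{\widehat x}=0$. Therefore

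$$
\dot r=a^\top Wu,\qquad\dot r'=a'^\top Wu,\qquad\dot h=ra-r'a'+G_tWu.
$$

Since $\|u\|\le b\bar r/\kappa$, we obtain

$$
|\dot{\bar r}|\le2\ell\bar r,\qquad|\dot\tau|\le\|\dot h\|_\infty\le2\Gamma b\bar r/\kappa\le\Delta L_0\bar r.\tag{11}
$$

Applying (8) and (9) in the direction $(0,U)$ gives $|U^\top\nabla r|\le\ell+\ell^2$. The same bound holds for $U'^\top\nabla r'$. Thus, on the same set,

$$
|\nabla^*u|\le\bar rV+2\ell(1+\ell).\tag{12}
$$

**Step 4: integration by parts.** Let $\psi(x)=\min\{1,(2-x)_+\}$, and let $\phi:\mathbb R^N\to[0,1]$ be Lipschitz. Define

$$
f(t,Z)=\phi(\widehat x)\,\psi(3+\tau/\Delta)\,\psi\big(e^{2\ell(t-1)}\bar r/R\big),\qquad m(t)=\mathbb Ef(t,Z).
$$

The function $f$ is locally Lipschitz. It vanishes unless $\tau\le-\Delta$ and $\bar r\le\bar R:=2Re^{2\ell}$. Along the field, its first factor is constant, and its third factor is non-increasing by (11). Hence, almost everywhere,

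$$
\dot f\le\bar RL_0\,\phi(\widehat x)\,\mathbb I(\tau>-2\Delta).
$$

Writing $\partial_tf=\dot f-u^\top\nabla f$ and integrating by parts gives

$$
m(s)\le m(0)+\int_0^s\mathbb E\big[f|\nabla^*u|+\bar RL_0\,\phi(\widehat x)\,\mathbb I(\tau>-2\Delta)\big]\,dt.\tag{13}
$$

To justify this step, insert a smooth compactly supported cutoff $\chi(Z/n)$, with $0\le\chi\le1$ and $\chi(0)=1$, and let $n\to\infty$. The limit is valid because $fu$ is bounded and $f\nabla^*u$ is integrable by (12).

Both sides of (13) are integrals of $\phi$ against finite Borel measures. The inequality therefore extends to the indicator of $B$. For this choice, (10) and (12) give

$$
m(s)\le m(0)+L\int_0^s\big(m\log(6/m)+\beta\big)\,dt.
$$

The function $x\log(15/x)$ has slope at least one on $(0,2]$. So $p=m+\beta\le2$ satisfies

$$
p(s)\le p(0)+L\int_0^sp\log(15/p)\,dt.
$$

Comparison with the corresponding differential equation gives $p(1)\le15(p(0)/15)^{\exp(-L)}$. Finally, $m(0)\le P_0(B)$ and $m(1)\ge P_1(B)-\beta-\mathbb P(\bar r(1,Z)>R)$. This proves (4).

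**Step 5: the margin.** Fix $t$ and write $G=G_t$. Suppose that $\widehat x$ has support $S$ with $|S|\le k$, and that $\tau>-2\Delta$. Then some set $J\subset S^c$ of size $K-k$ has $-2\Delta<g_j\le0$ for all $j\in J$.

There are at most $4^N$ choices of $S$, its signs, and $J$. For each choice, the optimality equations on $S$ identify $h_J$ with an affine function of $Z$. For $z$ supported on $J$, the linear part of $z^\top h$ is $\bar z^\top GWZ$, where $\bar z$ is supported on $S\cup J$ and

$$
\bar z_J=z_J,\qquad\bar z_S=-(G_{SS}+\operatorname{diag}\gamma_S)^{-1}G_{SJ}z_J.
$$

By (3), this affine function has covariance at least $\kappa^2I$. It must fall in a set of volume at most $(4\Delta)^{K-k}$, which has probability at most $(4\Delta/(\sqrt{2\pi}\kappa))^{K-k}$. A union bound proves (5). ∎

## Appendix B: Proof of Theorem IV.1

Below, "w.h.p." means with probability tending to one. We use the Davidson–Szarek bound [20]: the singular values of a standard Gaussian $m\times n$ matrix, $m\ge n$, lie in $\sqrt m\pm(\sqrt n+t)$ except with probability $2e^{-t^2/2}$. In particular, $\|A_+\|\le3$ w.h.p.

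**Lemma B.1.** *For each $\zeta'>0$ there is $c>0$ such that, w.h.p., every submatrix of $A_+$ whose side lengths differ by at least $\zeta'N$ has smallest singular value at least $c$.*

*Proof.* After transposing if necessary, let the submatrix $A'$ be $m\times n$ with $n+\zeta'N\le m\le N$. For a fixed unit vector $z$, bounding the Gaussian density by its maximum gives

$$
\mathbb P(\|A'z\|\le4c)\le(eN/m)^{m/2}(4c)^m\le e^{N/2}(4c)^m.
$$

Take a $c$-net of the sphere with at most $(3/c)^n$ points. If $\|A_+\|\le3$ and the conclusion fails for $A'$, then some net point has $\|A'z\|\le4c$. Summing over at most $4^N$ submatrices gives the bound $(48\sqrt e\,c^{\zeta'})^N$, which vanishes for small $c$. ∎

**Part (a): reduction to Theorem III.1.** Use the coordinates $\tilde x_j=\sqrt{v_j}\,x_j$. The design becomes $A$, the penalties become $\lambda_j=\lambda/\sqrt{v_j}$ and $\gamma_j=\gamma/v_j$, and the noise $\tilde w_j$ has variance $\sigma^2v_j$.

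Choose $v_0>0$ with $\mathbb P(v_j\ge v_0)>\alpha$, and let $I_0=\{j:v_j\ge v_0\}$. Let $W$ be $\sigma\sqrt{v_0}$ times the coordinate projection onto $I_0$. We can write $\tilde w=WZ+w''$ with $w''$ independent of $Z$. We condition on $w''$ and absorb it into the responses.

Take $k=\lfloor(\alpha-\zeta)N\rfloor$ and $K=\lfloor(\alpha-\zeta/2)N\rfloor$, and let $\Theta_t=\operatorname{diag}(t,1-t,1,\dots,1)$. Two applications of Lemma B.1 show that, w.h.p., for all $t$ and all $K$-sparse $z$,

$$
\|W^\top G_tz\|=\sigma\sqrt{v_0}\,\|A_{+,I_0}^\top\Theta_tA_+z\|\ge c'\|A_-z\|\ge c''\|z\|.
$$

Thus (3) holds with $\kappa,\Lambda,\Gamma,b$ independent of $N$. By (5), a small constant $\Delta$ gives $\beta\le e^{-N}$ for every set of $k$-sparse vectors. With this choice, $L\le C_1(1+R)$ for a constant $C_1$.

Let $B$ be the set of $k$-sparse vectors at which $\log(dP/dP')>s$. Then $P'(B)\le e^{-s}$. Apply (4) and average over $w''$, using concavity of the power function. This gives, w.h.p.,

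$$
P(B)\le15\,(e^{-s}+e^{-N})^{\exp(-C_1(1+R))}+e^{-N}+\mathbb P(\bar r>R\mid\mathcal D,\mathcal D').\tag{14}
$$

**The residuals.** Put $\theta_j=\sqrt{v_j}(x_j^{(0)}+w_j)$. By the law of large numbers, $\|\theta\|$ and $\|Y\|$ are at most $C\sqrt N$ w.h.p. Let $\tilde x$ be the standardized estimate. Comparing its objective value with that of zero gives

$$
\|A\tilde x\|\le C\sqrt N,\qquad\sum_j\lambda_j|\tilde x_j|\le CN.
$$

Choose $v_*$ with $\mathbb P(v_j>v_*)<\alpha/8$. Let $T_0$ consist of the indices with $v_j>v_*$ and the $\lceil\alpha N/8\rceil$ largest remaining coordinates of $\tilde x$ in absolute value. Then

$$
\|\tilde x_{T_0^c}\|\le(\alpha N/8)^{-1/2}\sum_{j:v_j\le v_*}|\tilde x_j|\le C\sqrt N.
$$

Lemma B.1 gives $c\|\tilde x_{T_0}\|\le\|A\tilde x\|+3\|\tilde x_{T_0^c}\|$. Hence $\|\tilde x\|\le C\sqrt N$ w.h.p. The same holds for the estimate $\tilde x_-$ computed from $\mathcal D_-$ with the same $w$.

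Given everything except the fresh sample, $r'$ is a centered Gaussian with variance $\sigma_\xi^2+\|\theta-\tilde x\|^2/N$. Adding a term to an objective cannot increase that term's value at the minimizer, so

$$
|r|\le|\xi_1+\tilde a^\top(\theta-\tilde x_-)|.\tag{15}
$$

The quantity inside the absolute value is likewise conditionally Gaussian. Therefore $\limsup_N\mathbb P(\bar r>R)\le Ce^{-cR^2}$.

For large $s$, choose $R$ by $C_1(1+R)=\frac12\log s$. The first term in (14) then tends to $15e^{-\sqrt s}$, and (6) follows. Bounded values of $s$ are covered by enlarging $C$.

For the reconstruction claim, let $B_s=\{x:|\widehat a(x)^\top\tilde a|>2\sqrt{s/N}\}$. Since $\tilde a$ is independent of $(\mathcal D',v,x^{(0)})$, we have $\mathbb EP'(B_s)\le2e^{-2s}$. Hence $\mathbb P(\widehat x\in B_s,\ \mathrm{PL}\le s)\le2e^{-s}$. Combine this with (6).

**Part (b).** We adapt the stationarity attack of [12]. The event $|S|>M$ is null for $\gamma=0$, so let $\gamma>0$. For $j\in S$, put

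$$
q_j=(\lambda\operatorname{sgn}\widehat x_j+\gamma\widehat x_j)/\sqrt{v_j}.
$$

Optimality gives $q=A_S^\top\mathbf r$. Let $\Pi_S$ be the orthogonal projection onto $\ker A_{-,S}$, which almost surely has dimension $|S|-M+1\ge2$. Then

$$
\Pi_Sq=\mathbf r_1\,\Pi_S\tilde a_S.\tag{16}
$$

The optimality equations also give

$$
(I+F_SF_S^\top/\gamma)\,\mathbf r=Y+(\lambda/\gamma)F_S\operatorname{sgn}\widehat x_S.\tag{17}
$$

Given $\mathcal D$, the vector $Y$ has a density, and there are finitely many signed supports. So $\mathbf r_1\ne0$ almost surely, and (16) reveals $\Pi_S\tilde a_S$ up to a non-zero scalar.

Under $\mathcal D'$, the same statistic is a multiple of $\Pi_S\tilde a'_S$. Almost surely, $\Pi_S\tilde a_S$ and $\Pi_S\tilde a'_S$ are linearly independent for all $S$ with $|S|>M$. The set of such outputs for which $\Pi_Sq$ is a non-zero multiple of $\Pi_S\tilde a_S$ is therefore $P'$-null. Hence $\mathrm{PL}=\infty$.

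Finally, let $\widehat a=\Pi_Sq/\|\Pi_Sq\|$, extended by zero outside $S$. Then $|\widehat a^\top\tilde a|=\|\Pi_S\tilde a_S\|$. This is the distance from the first row of $A_S$ to the span of its other rows, so it is at least the smallest singular value of $A_S$. Lemma B.1 completes the proof. ∎

## Appendix C: Proofs of Proposition II.1 and Theorem IV.2

**Proposition II.1(a).** Suppose that $\operatorname{Var}(\eta^\top z)>0$ for some $z\in\ker F$. With positive probability, $\eta^\top z<-\lambda\|z\|_1$. The objective then tends to $-\infty$ along the ray through $z$.

**Proposition II.1(b).** Given $\mathcal D$, the response $Y$ has full support in $\mathbb R^M$.

Let $\gamma>0$. Choose $\mathbf r$ with $|F_j^\top\mathbf r|>\lambda$ for every column $F_j$, and put $x_j=(F_j^\top\mathbf r-\lambda\operatorname{sgn}(F_j^\top\mathbf r))/\gamma$. Then $x$ is the solution for $Y=\mathbf r+Fx$. By continuity, $|S|=N$ has positive probability, and Theorem IV.1(b) applies.

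Let $\gamma=0$, and suppose that OnAveKL is finite. Then $P\ll P'$ almost surely. By exchangeability, this holds whichever sample is replaced. Replacing all samples in turn gives $P\ll P^*$ almost surely, where $P^*$ is the output law for a fresh dataset with design $F^*$.

Since $Y$ has full support, $P(x_j\ne0)>0$ for some $j$. The other $N-1\ge M$ columns of $F^*$ span $\mathbb R^M$. So, with positive conditional probability, $F_j^*=\sum_{i\ne j}c_iF_i^*$ with $\|c\|_1<1$. On this event, moving the weight of coordinate $j$ to the other columns preserves the fit and lowers the penalty. Hence $P^*(x_j\ne0)=0$, a contradiction. ∎

**A bound used in Theorem IV.2.** For any $\gamma\ge0$, optimality gives $|A_j^\top\mathbf r|\ge\lambda/\sqrt{v_j}$ on $S$. Suppose that $\|A\|\le3$ and $\sum_jv_j\le2\bar vN$, which hold w.h.p. The Cauchy–Schwarz inequality then gives

$$
9\|\mathbf r\|^2\ge\lambda^2\sum_{j\in S}v_j^{-1}\ge\lambda^2\widehat\rho^{\,2}N/(2\bar v).\tag{18}
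$$

**Theorem IV.2(a).** By (18), $\widehat\rho\ge\alpha/2$ implies $\|\mathbf r\|\ge c_0\sqrt N$ for a constant $c_0>0$. Write $Y=Y_1+Y_2$ with $Y_2=\sum_{j:v_j>v_*}A_j\theta_j$. Since $\bar v<\infty$, a large constant $v_*$ ensures that $\|Y_2\|\le c_0\sqrt N/2$ w.h.p.

Condition on $A$, $v$, the support of $x^{(0)}$, and $Y_2$, within these events. Then $Y_1=\Sigma^{1/2}Z$, where $Z$ is standard Gaussian in $\mathbb R^M$ and $\|\Sigma\|\le C_2:=\sigma_\xi^2+9v_*(1+\sigma^2)$. Apply (7) to the $\frac12$-Lipschitz map

$$
u=\Sigma^{1/2}\mathbf r/(2C_2).
$$

On each set where the signed support is fixed, $F_S^\top\mathbf r$ is constant. Almost everywhere on that set, $Du$ therefore has rank at most $M-|S|$, and $\det(I-Du)\ge2^{|S|-M}$.

Also, $Y^\top\mathbf r=\|\mathbf r\|^2+\lambda\|\widehat x\|_1$. When $\widehat\rho\ge\alpha/2$, this gives $Y_1^\top\mathbf r\ge\|\mathbf r\|^2/2$, and so

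$$
Z^\top u-\tfrac12\|u\|^2\ge\frac{\|\mathbf r\|^2}{8C_2}\ge\frac{c_0^2N}{8C_2}.
$$

For $\zeta\le\alpha/2$, equation (7) bounds the conditional probability of $\widehat\rho>\alpha-\zeta$ by

$$
2^{M-(\alpha-\zeta)N}\exp\big(-c_0^2N/(8C_2)\big).
$$

This vanishes when $\zeta$ is small.

**Theorem IV.2(b).** We have $\|\mathbf r\|\le\|Y\|\le C\sqrt N$ w.h.p., with $C$ independent of $\lambda$. The first claim follows from (18).

For the second, consider $F_j^\top\mathbf r$ as a function of $w_j$. It is continuous and piecewise affine. By (17) and the Cauchy–Schwarz inequality, its slope is at least

$$
F_j^\top(I+FF^\top/\gamma)^{-1}F_j\ge s_j:=\frac{\|F_j\|^4}{\|F_j\|^2+\|F^\top F_j\|^2/\gamma}.
$$

Since $\widehat x_j=0$ requires $|F_j^\top\mathbf r|\le\lambda$, exchangeability gives

$$
\mathbb E[1-\widehat\rho]\le\mathbb E\min\{1,\lambda/(\sigma s_1)\}.
$$

Now $\|F_1\|^2\to\alpha v_1>0$ in probability, and $\mathbb E[\|F^\top F_1\|^2\mid F_1]\le\|F_1\|^4+\bar v\|F_1\|^2$. Thus $1/s_1$ is bounded in probability, and it does not depend on $\sigma$. Let $N\to\infty$, then $\sigma\to\infty$, and apply Markov's inequality. ∎

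## Appendix D: Proof of Theorem IV.3

By scaling, take $\sigma=1$. Put $\alpha=M/N$, $W=I$ and $K=C_3k$, where the integer $C_3\ge9$ is chosen below.

The Gaussian restricted eigenvalue bound [21] gives, w.h.p., for all $z$,

$$
\|F_-z\|\ge\sqrt\alpha\,\big(c\|z\|-C\sqrt{\log N/M}\,\|z\|_1\big).
$$

Together with [20] and union bounds, this yields a design event $\mathcal G$ of probability $1-o(1)$ on which:

- all $M+1$ singular values of $F_+$ lie in $[c,C]$;
- $\|F_+z\|\le C\sqrt\alpha\|z\|$ for all $K$-sparse $z$;
- $\|F_-z\|\ge c\sqrt\alpha\|z\|$ whenever $\|z\|_1\le\sqrt K\|z\|$;
- $\|a\|_\infty,\|a'\|_\infty\le C\sqrt{\log N/N}$.

These constants do not depend on $C_3$, because $K\log N=o(M)$. On $\mathcal G$ we have $\|G_tz\|=\|F_+^\top\Theta_tF_+z\|\ge c\|F_-z\|$. So (3) holds with

$$
\kappa\asymp\Gamma\asymp\sqrt\alpha,\qquad\Lambda\le C,\qquad b\le C\sqrt{K\log N/N}.
$$

The vector $n_t=F_+^\top\Theta_t(\xi_++F_+w)$ is affine in $t$. Given a design in $\mathcal G$, its coordinates are centered Gaussians of variance at most $C\alpha$. Let $\mathcal E$ be the event that $\|w\|^2\le2N$, that $\sup_t\|n_t\|_\infty\le\lambda/4$, and that the analogous bound holds for $\mathcal D_-$. For large $C_0$ and $N$, we have $\mathbb P(\mathcal G\setminus\mathcal E)\le N^{-3}$.

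Let $d=\widehat x(t,w)-x^{(0)}$ and $S_0=\operatorname{supp}x^{(0)}$. On $\mathcal G\cap\mathcal E$, comparing objective values gives

$$
\tfrac12\|F_td\|^2\le\tfrac54\lambda\|d_{S_0}\|_1-\tfrac34\lambda\|d_{S_0^c}\|_1.
$$

Hence $\|d\|_1\le3\sqrt k\|d\|$, and

$$
\|d\|\le C\lambda\sqrt k/\alpha,\qquad\|F_td\|^2\le C\lambda^2k/\alpha.
$$

This proves the error bound, and the same argument applies to $\mathcal D_-$.

Next, $h=n_t-G_td$. If $K$ coordinates had $|h_j|>\lambda/2$, then

$$
K\lambda^2/16\le C\alpha\|F_td\|^2\le C\lambda^2k,
$$

which is impossible for large $C_3$. So, with $\Delta=\lambda/4$, we have $\tau\le-2\Delta$ for all $t$ on $\mathcal G\cap\mathcal E$.

On this event, $\|w-d\|\le3\sqrt N$ for the estimates from both $\mathcal D$ and $\mathcal D_-$. The conditional Gaussian argument at (15) gives

$$
\mathbb P(\mathcal G\cap\mathcal E\cap\{\bar r>R\})\le Ce^{-cR^2}.
$$

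Choose $R=C\sqrt{\log(1/\delta)}$ so that $\mathcal G\cap(\mathcal E^c\cup\{\bar r>R\})$ has probability at most $\delta^2/3$. By Markov's inequality, outside a set of dataset pairs of probability $\delta+o(1)$, both $\beta$ and the last term of (4) are at most $\delta/3$. Using $1-e^{-L}\le L$ in (4), we obtain

$$
P(B)\le(45/\delta)^L\big(P'(B)+\delta\big).
$$

Finally, $\Delta\ge c\sqrt\alpha$ and $\ell\le Cb/\sqrt\alpha=o(1)$. Hence $L\le CR\sqrt{k\log N/M}$, which gives the stated $\varepsilon$. ∎
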